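# Sharp Denoising Exponents for Multiscale Networks Grown From the Local Residual

Claude

*Autonomous unpublished manuscript*

***Abstract*—A hierarchical radial basis function (HRBF) network inserts a unit wherever a local norm of the residual exceeds a threshold. We determine, up to logarithmic factors, how well networks grown in this way can remove noise. The data are $n$ equidistributed samples on the $D$-dimensional torus, the noise is Gaussian, and the surface lies in a Besov ball $B^s_{p,\infty}$ with $s>D/p$. A lower bound is proved for all oversampled networks of local units whose weights reduce the residual by a definite amount and whose nodes are tested one by one. It holds for any norm that ignores the signs of the residuals and any thresholds fixed in advance. The best mean squared error is of order $n^{-2s_*/(2s_*+D)}$, where $s_*=\max\{s-D\delta,\ s/(1+\delta)\}$ and $\delta=(1/p-1/2)_+$. For $p<2$ this is polynomially worse than wavelet shrinkage, and for $s\ge D/p+D/2$ it is the rate of a linear filter. Thresholds that reject pure noise give only $n^{-2s/(4s+D)}$. HRBF networks with sufficiently wide Gaussians and logarithmically enlarged receptive fields attain both bounds. If they test the weight of a unit instead of the residual norm, they attain the minimax rate $n^{-2s/(2s+D)}$ without knowing $s$ or $p$.**

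***Index Terms*—Besov spaces, discrepancy principle, growing networks, minimax rates, radial basis function (RBF) networks, wavelet shrinkage.**

## I. Introduction

A natural way to fit a noisy surface is to proceed from coarse to fine, adding detail only where the residual is larger than the measurement error. Ferrari, Maggioni, and Borghese [1] built the hierarchical radial basis function (HRBF) network on this idea and proposed it as an alternative to wavelet shrinkage. They measure the local error by the mean absolute residual and regard any other integral norm as equally suitable. Related tests drive resource-allocating networks [2], adaptive implicit surfaces [3], and spatially adapted image restoration [4]. The evidence for denoising in [1] is experimental. We ask whether growth of this kind can equal wavelet shrinkage and, if not, how much it loses.

The benchmarks are classical [5]. On a Besov ball $B^s_{p,\infty}$ put $\alpha=s/D$ and $\delta=(1/p-1/2)_+$. The best estimator has mean squared error of order $n^{-2\alpha/(2\alpha+1)}$. For the best linear estimator, $\alpha$ is replaced by $\alpha-\delta$. We show that networks grown from the size of the residual, in the sense defined in Section II, obey a third law. In it $\alpha$ is replaced by

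$$\alpha_*=\max\Big\{\alpha-\delta,\ \frac{\alpha}{1+\delta}\Big\}. \tag{1}$$

The lower bound covers the mean absolute error, the root-mean-square error, the maximum error, and every other norm that ignores signs. We also find the whole tradeoff between false alarms and missed detail, and we show that testing a signed quantity removes the loss.

The closest statistical work is that of Blanchard, Hoffmann, and Reiß [6], who give upper and lower bounds for stopping a linear method by one global residual. Stopping rules for regression trees are studied in [7], [8]. Residual-driven multilevel kernel methods have recently been analyzed as approximation schemes [9], [10]. It is well known that an unsigned statistic of $N$ samples resolves amplitudes of order $N^{-1/4}$, whereas a signed one resolves $N^{-1/2}$ [11], and signed local criteria underlie [12], [13]. The difficulty here is that the network makes nearly $n$ dependent decisions, each on a residual shaped by the earlier ones. To our knowledge, neither (1) nor a lower bound for such networks has appeared before.

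Section II defines the networks. The lower bound is proved in Section III and the upper bounds in Section IV. Section V compares the resulting rates, and Section VI concludes. An estimate for the noiseless network is deferred to the Appendix.

## II. Growing Networks

### A. The Data

We observe $y_i=f(x_i)+\xi_i$ for $i=1,\dots,n$. The points $x_i$ lie in $\mathbb T^D=\mathbb R^D/\mathbb Z^D$, and the $\xi_i$ are independent standard Gaussians. Throughout, $n$ is large and $L=\log n$.

The points are fixed and *equidistributed*: every dyadic cube $I$ with $n|I|\ge L^2$ contains $(1+o(1))n|I|$ of them, uniformly in $I$. Regular grids have this property. Independent uniform points have it with probability tending to one.

Functions are identified with their vectors of samples. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm, and $\|\cdot\|_F$ for the norm restricted to a set $F$ of points. Let $\mathcal B$ be the unit ball of $B^s_{p,\infty}(\mathbb T^D)$ [14], with $1\le p\le\infty$ and $s>D/p$. The risk of an estimator $\hat f$ is

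$$\mathcal R=\sup_{f\in\mathcal B}\ \frac1n\,\mathbb E\|\hat f-f\|^2 .$$

Put $\bar p=\min(p,2)$, so that $\delta=1/\bar p-1/2$. The letters $C,c$ denote positive constants independent of $n$. **The notation $a\lesssim b$ means $a\le CL^Cb$.**

### B. The Architecture

Layer $j=0,\dots,J$ has one node $\nu$ at each point of the grid of step $2^{-j}$. It thus has $X_j=2^{jD}$ nodes, with $N_j=n/X_j$ samples per cell. Starting from $\hat f_{-1}=0$, the network selects a set $\Lambda_j$ of nodes of layer $j$ and puts

$$\hat f_j=\hat f_{j-1}+\sum_{\nu\in\Lambda_j}u_\nu,\qquad r_j=y-\hat f_j .$$

Its output is $\hat f=\hat f_J$, and $\Lambda=\bigcup_j\Lambda_j$. Whenever a node $\nu$ is under discussion, $j$ denotes its layer.

*Definition 1:* Fix $\kappa\ge1$. The procedure is a *growing network* if it has the following four properties.

1) *Local units.* Each node has a receptive field $F_\nu$, consisting of points within distance $L2^{-j}$ of it. It also has a nonzero space $U_\nu$ of vectors supported on $F_\nu$, and $u_\nu\in U_\nu$. We require $\dim U_\nu\le L^\kappa$ and $\|u\|_\infty^2\le L^\kappa\|u\|^2/N_j$ for $u\in U_\nu$. The orthogonal projection onto $U_\nu$ is $P_\nu$.

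2) *Sign-blind tests.* Each node has a closed convex set $C_\nu\subset\mathbb R^{F_\nu}$ that is invariant under changing the sign of any coordinate. The node is inserted exactly when $r_{j-1}|_{F_\nu}\notin C_\nu$.

3) *Sufficient decrease.* The $u_\nu$ may depend on the data in any way, provided that

$$\|r_{j-1}\|^2-\|r_j\|^2\ \ge\ L^{-\kappa}\sum_{\nu\in\Lambda_j}\big(\|u_\nu\|^2+\|P_\nu r_{j-1}\|^2\big). \tag{2}$$

4) *Oversampling.* $N_J\ge L^A$, where $A$ is a sufficiently large constant depending only on $D$ and $\kappa$.

The objects $F_\nu,U_\nu,C_\nu$ may depend on $n$, on the points and on $\mathcal B$, but not on $y$. A test "local $\ell^q$ norm $>\tau_\nu$" is sign-blind for every $q\in[1,\infty]$ and every $\tau_\nu$. An empty $C_\nu$ forces insertion. Least-squares fitting of the residual by polynomials of fixed degree on dyadic cubes is one example that satisfies 1) and 3).

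Locality has three consequences, which we use freely:

- $|F_\nu|\lesssim N_j$.
- $F_\nu$ meets $\lesssim1$ fields of layers $\le j$.
- $F_\nu$ meets $\lesssim N_j/N_{j'}$ fields of a layer $j'>j$.

Let $V_\nu\subset\mathbb R^{F_\nu}$ be spanned by the restrictions of $1$, of $f$, and of the spaces $U_{\nu'}$ of the earlier layers. This space is nonrandom, it contains $f-\hat f_{j-1}$, and its dimension is at most some $d\lesssim1$.

### C. The HRBF Network

Let $g(x)=(\pi\rho^2)^{-D/2}e^{-|x|^2/\rho^2}$, where $\rho$ is the ratio of Gaussian width to grid step. The value used in [1] is $\rho=1.465$. We assume $\sum_{k\in\mathbb Z^D}g(x-k)\le3/2$, which holds for all large $\rho$, and for $\rho=1.465$ when $D\le3$.

For a node at $x_\nu$, let $g_\nu$ be the periodization of $g(2^j(x-x_\nu))$, cut off at distance $L2^{-j}$ from $x_\nu$. Let $F_\nu$ consist of all the points within that distance. An inserted unit is $u_\nu=w_\nu g_\nu$, where the weight is the local weighted mean of the residual:

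$$w_\nu=\lambda_\nu(r_{j-1}),\qquad \lambda_\nu(v)=\frac{\langle g_\nu,v\rangle}{m_\nu},\qquad m_\nu=\langle g_\nu,1\rangle. \tag{3}$$

The test of [1] inserts the unit when

$$E_\nu=\frac1{|F_\nu|}\sum_{x_i\in F_\nu}|r_{j-1}(x_i)|>\tau_\nu . \tag{4}$$

We take $J$ to be the last layer allowed by 4). The differences from [1] are listed in Section V-B.

By equidistribution, $m_\nu$ and $\|g_\nu\|^2$ lie between $cN_j$ and $CN_j$. Within one layer, the Cauchy–Schwarz inequality gives

$$\Big\|\sum_\nu c_\nu g_\nu\Big\|^2\le\frac32\sum_\nu m_\nu c_\nu^2,\qquad \sum_\nu m_\nu\lambda_\nu(v)^2\le\frac32\|v\|^2. \tag{5}$$

For any set $S$ of nodes of one layer, the operator $Q_Sv=\sum_{\nu\in S}\lambda_\nu(v)g_\nu$ is symmetric and satisfies $0\le Q_S\le3/2$. Hence, as in $L_2$ boosting [15],

$$\|I-Q_S\|\le1,\qquad \|v\|^2-\|v-Q_Sv\|^2\ge\frac12\sum_{\nu\in S}m_\nu\lambda_\nu(v)^2 . \tag{6}$$

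So (2) holds, and HRBF is a growing network with $\kappa=1$.

## III. The Limit of Sign-Blind Growth

The tests enter the lower bound through one number, which counts their false alarms on pure noise:

$$\pi_\nu=\mathbb P(\xi|_{F_\nu}\notin C_\nu),\qquad M=1+\sum_\nu\pi_\nu .$$

The detail that goes unnoticed is described by

$$\varphi(X)=\min\Big\{\Big(\frac Xn\Big)^{1/2},\ X^{-\alpha\bar p}\Big(\frac Xn\Big)^{(2-\bar p)/4},\ X^{-2(\alpha-\delta)}\Big\},\qquad \psi(M)=\max_{M\le X\le n}\varphi(X). \tag{7}$$

The first entry of $\varphi$ increases with $X$ and the other two decrease. The maximum of $\varphi$ is $n^{-2\alpha/(4\alpha+1)}$, attained at $X_*=n^{1/(4\alpha+1)}$. Thus $\psi(M)=\varphi(\max\{M,X_*\})$.

### A. Robustness of the Tests

The actual tests are applied to $\xi+f-\hat f_{j-1}$, which depends on all the earlier decisions. We compare them with tests that involve only the noise. Let $\Theta$ be a large power of $L$, and put $b_j=N_j^{-1/4}/\Theta$ and $\varepsilon=(dL)^{-1/2}$. With $\xi$ restricted to $F_\nu$, define

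$$\begin{aligned}
\Lambda^+&=\{\nu:\ \xi+v\notin C_\nu\text{ for some }v\in V_\nu\text{ with }\|v\|_\infty\le b_j\},\\
\Lambda^-&=\{\nu:\ \xi+v\notin C_\nu\text{ for all }v\in V_\nu\text{ with }\|v\|\le\varepsilon\}.
\end{aligned}$$

*Lemma 1:* $\mathbb P(\nu\in\Lambda^+)\lesssim\pi_\nu+n^{-10}$ and $\pi_\nu\lesssim\mathbb P(\nu\in\Lambda^-)+n^{-10}$.

*Proof:* Suppose that a random variable $\omega\ge0$ satisfies $(\mathbb E\,\omega^L)^{1/L}\le C$. By Hölder's inequality, every event $S$ satisfies

$$\mathbb E(\omega 1_S)\le C\,\mathbb P(S)^{1-1/L}\le C'\big(\mathbb P(S)+n^{-10}\big). \tag{8}$$

The last step follows by treating $\mathbb P(S)\ge n^{-20}$ and $\mathbb P(S)<n^{-20}$ separately.

Choose an Auerbach basis of $(V_\nu,\|\cdot\|_\infty)$, that is, a basis $e_l$ of unit vectors whose coordinate functionals have norm one. The ball of radius $b_j$ lies in the convex hull of the vectors $\pm db_je_l$. Since $C_\nu$ is convex, $\nu\in\Lambda^+$ implies $\xi+v\notin C_\nu$ for one of these at most $2d$ fixed vectors $v$. For $\Theta$ large, each of them satisfies $\sum v_i^4\le1/L$ and $v_i^2\le1/(2L)$.

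Because $C_\nu$ is invariant under sign changes, the Gaussian likelihood ratio may be averaged over the signs of $\xi$. This gives $\mathbb P(\xi+v\notin C_\nu)=\mathbb E(\omega1_{\xi\notin C_\nu})$, with

$$\omega=\prod_i\cosh(v_i\xi_i)\,e^{-v_i^2/2}\le\exp\Big(\frac12\sum_iv_i^2(\xi_i^2-1)\Big).$$

For $0\le t\le1/4$ we have $\mathbb Ee^{t(\xi_i^2-1)}\le e^{2t^2}$. Hence $(\mathbb E\omega^L)^{1/L}\le\exp(L\sum v_i^4/2)\le e^{1/2}$, and (8) proves the first claim.

For the second claim we may assume $C_\nu\ne\emptyset$. Now let $e_l$ be an orthonormal basis of $V_\nu$. If $\xi\notin C_\nu$, there is a vector $a$ with $\langle a,\xi\rangle>\sup_{z\in C_\nu}\langle a,z\rangle$. Let $a'$ be its projection onto $V_\nu$. One of the vectors $v'=\pm L^{-1/2}e_l$ satisfies $\langle a,v'\rangle\ge\varepsilon\|a'\|$. Therefore $\xi+v'+v\notin C_\nu$ for every $v\in V_\nu$ with $\|v\|\le\varepsilon$. In other words, $\xi+v'$ satisfies the condition that defines $\Lambda^-$. The likelihood ratio of the shift $v'$ has $(\mathbb E\omega^L)^{1/L}\le e^{L\|v'\|^2/2}=e^{1/2}$. Apply (8) and sum over the at most $2d$ shifts. ■

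### B. The Cost of False Alarms

We first record three estimates. Put

$$W=\sum_{\nu\in\Lambda}\big(\|u_\nu\|^2+\|P_\nu r_{j-1}\|^2\big),\qquad T_\nu=N_j\max_{F_\nu}|\hat f_{j-1}|^2 .$$

Summing (2) over the layers gives

$$W\lesssim\|y\|^2-\|y-\hat f\|^2\le2\langle y,\hat f\rangle. \tag{9}$$

By locality, $T_\nu\lesssim\sum(N_j/N_{j'})\|u_{\nu'}\|^2$, where the sum runs over the inserted nodes $\nu'$ of layers $j'<j$ whose fields meet $F_\nu$. Each such $\nu'$ meets $\lesssim N_{j'}/N_j$ fields of layer $j$. Consequently

$$\sum_{\text{all }\nu}T_\nu\lesssim W,\qquad \|\hat f_{j-1}\|_{F_\nu}^2\lesssim T_\nu,\qquad \|\hat f\|^2\lesssim W. \tag{10}$$

Finally, there are at most $n^k$ sets of $k$ nodes. The chi-square tail bound and a union bound give an event $\mathcal G$, of probability at least $1-n^{-10}$, on which

$$\|P_S\,\xi\|^2\lesssim|S|\quad\text{for every set }S\text{ of nodes}. \tag{11}$$

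Here $P_S$ is the projection onto $\sum_{\nu\in S}U_\nu$.

*Lemma 2:* If $f=0$, then $M\lesssim1+\mathbb E\|\hat f\|^2$.

*Proof:* Let $\Lambda^*=\{\nu\in\Lambda^-:\|P_\nu\xi\|>1\}$. The event $\{\nu\notin\Lambda^-\}$ says that $\xi$ lies in a symmetric convex set. The Khatri–Šidák inequality [16] states that such a set and a symmetric slab are positively correlated under the Gaussian measure. The same then holds for their complements. Taking the slab $|\langle u,\xi\rangle|\le1$, with $u$ a unit vector of $U_\nu$, we obtain $\mathbb P(\nu\in\Lambda^*)\ge0.3\,\mathbb P(\nu\in\Lambda^-)$. By Lemma 1,

$$M\lesssim1+\mathbb E|\Lambda^*|,\qquad \mathbb E|\Lambda^+|\lesssim M. \tag{12}$$

If $\nu\in\Lambda^*$ is inserted, then $1<\|P_\nu r_{j-1}\|+\|\hat f_{j-1}\|_{F_\nu}$. If it is not inserted, then $\|\hat f_{j-1}\|_{F_\nu}>\varepsilon$. By (10), $|\Lambda^*|\lesssim W$.

If $\nu\in\Lambda\setminus\Lambda^+$, then $T_\nu>N_jb_j^2\ge1$, provided that $A$ is large. Hence $|\Lambda|\lesssim|\Lambda^+|+W$. On $\mathcal G$, (9) and (11) now give

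$$W^2\lesssim\|\hat f\|^2\|P_\Lambda\xi\|^2\lesssim\|\hat f\|^2\big(|\Lambda^+|+W\big).$$

Therefore $|\Lambda^*|\lesssim\|\hat f\|^2+\|\hat f\|\,|\Lambda^+|^{1/2}$ on $\mathcal G$. Off $\mathcal G$ we use $|\Lambda^*|\le n$. With $R=\mathbb E\|\hat f\|^2$, (12) yields $M\lesssim1+R+\sqrt{RM}$, which proves the lemma. ■

### C. The Lower Bound

A network with few false alarms leaves most of its fine nodes idle. We use this to hide a surface from it.

*Theorem 1:* Let $1\le p\le\infty$ and $s>D/p$. Every growing network satisfies

$$\mathcal R\ \gtrsim\ \frac Mn+\psi(M). \tag{13}$$

The implied constants depend only on $D,s,p,\kappa$.

*Proof:* We use three large constants, chosen in the order $B_1,B_2,B_3$. In Steps 1 and 2, the constants implied by $\lesssim$ do not depend on them.

Let $X'=\max\{M,X_*\}$. If $M>X_*$, Lemma 2 gives $\mathcal R\gtrsim M/n$. This proves (13) unless

$$n\varphi(X')\ge L^{B_3}X'. \tag{14}$$

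If $M\le X_*$, then (14) holds automatically. It therefore suffices to prove $\mathcal R\gtrsim\varphi(X')$ under (14).

Choose $j_1$ so that $X=2^{j_1D}$ lies in $[L^{B_1}X',\,2^DL^{B_1}X')$, and put $N=n/X$. Since $\varphi(X')\le(X'/n)^{1/2}$, (14) gives $N\ge2^{-D}L^{2B_3-B_1}$. Call a node *coarse* if its layer is at most $j_1$, and *fine* otherwise.

*Step 1: The surface.* For a dyadic cube $I$ of side $2^{-j_1}$, let $e(I)$ be the sum of $\pi_\nu+n^{-10}$ over the fine nodes whose fields meet $I$. Each fine field meets $\lesssim1$ cubes, so $\sum_Ie(I)\lesssim M$. At least half of the cubes therefore satisfy $e(I)\lesssim M/X\le L^{-B_1}$. Define

$$b_0=\begin{cases}\min\{N^{-1/4},X^{1/p-\alpha}\},&p\le2,\\ \min\{N^{-1/4},X^{-\alpha}\},&p>2,\end{cases}\qquad K=\Big\lceil\frac X2\min\{1,(X^{-\alpha}/b_0)^{\bar p}\}\Big\rceil .$$

Directly from these definitions,

$$b_0X^\alpha(K/X)^{1/p}\le C,\qquad Kb_0^2/X\ge\varphi(X)/2. \tag{15}$$

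Select $K$ of the cubes with small $e(I)$, and put $b=b_0L^{-B_2}$.

For a vector supported in $I$, orthogonality to all the coarse spaces $U_\nu$ amounts to $\lesssim1$ linear conditions. Split $I$ into equal dyadic subcubes, more numerous than these conditions but still $\lesssim1$ in number. In each subcube place a rescaled copy of one smooth bump, which has values in $[0,1]$, is supported in $(0,1)^D$, and equals one on $[1/4,1/2]^D$. Some nonzero combination $f_I$ of these bumps satisfies all the conditions. Normalize it so that its largest coefficient has modulus $b$, and let $f$ be the sum of the $f_I$ over the selected cubes.

The bumps have disjoint supports, so $\|f\|_\infty\le b$ and $\|f\|_{B^s_{p,\infty}}\lesssim bX^\alpha(K/X)^{1/p}$. By (15), $f\in\mathcal B$ when $B_2$ is large. Equidistribution gives

$$\|f\|^2\gtrsim KNb^2\gtrsim L^{-2B_2}n\varphi(X). \tag{16}$$

Moreover, $P_\nu f=0$ at every coarse node.

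*Step 2: The network does not respond.* Let $Z=\sum_{\nu\in\Lambda}\|P_\nu y\|^2$. We have $\langle y,\hat f\rangle=\sum_{\nu\in\Lambda}\langle P_\nu y,u_\nu\rangle\le\sqrt{ZW}$. So (9) and (10) give

$$\|\hat f\|^2+\sum_\nu T_\nu\lesssim W\lesssim Z. \tag{17}$$

On $\mathcal G$, we split $Z$ into three parts.

- The coarse nodes contribute $\lesssim X$, since for them $P_\nu y=P_\nu\xi$.
- Each fine node in $\Lambda^+$ contributes $\lesssim1+\|f\|_{F_\nu}^2$.
- A fine node in $\Lambda\setminus\Lambda^+$ has $\max_{F_\nu}|f-\hat f_{j-1}|>b_j$. For large $B_2$ we have $b\le b_j/2$, so $T_\nu\ge N_jb_j^2/4\gtrsim\sqrt{N_j}$. Its contribution is therefore
$$\|P_\nu y\|^2\lesssim1+N_jb^2\lesssim\big(N_j^{-1/2}+\sqrt{N_j}\,b^2\big)T_\nu\le\big(L^{-A/2}+L^{-2B_2}\big)T_\nu .$$

By (17), the third part is at most $Z/2$ when $A$ and $B_2$ are large, so it can be absorbed. On $\mathcal G$ we are left with

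$$\|\hat f\|^2\lesssim X+|\Lambda^+|+\sum_{\nu\in\Lambda^+,\ \nu\text{ fine}}\|f\|_{F_\nu}^2 .$$

By Lemma 1, the expectation of the right side is

$$\lesssim X+M+\sum_Ie(I)\|f_I\|^2\lesssim X+L^{-B_1}\|f\|^2 .$$

*Step 3: Conclusion.* From (7), $\varphi(X)\ge cL^{-CB_1}\varphi(X')$. By (14) and (16), a large $B_3$ makes $\|f\|^2/X$ exceed any prescribed power of $L$. With $B_1$ and $B_3$ large, we thus have $\mathbb E(\|\hat f\|^21_{\mathcal G})\le\|f\|^2/16$. Markov's inequality shows that $\|\hat f\|\le\|f\|/2$ with probability at least $1/2$. Hence $\mathcal R\ge\|f\|^2/(8n)\gtrsim\varphi(X')$. ■

## IV. The Rates of HRBF Networks

### A. The Noiseless Network

Let $\bar f_j$ be the HRBF output when there is no noise and every unit is inserted. Thus $\bar f_{-1}=0$ and

$$\bar f_j=\bar f_{j-1}+\sum_\nu\beta_\nu g_\nu,\qquad \beta_\nu=\lambda_\nu(f-\bar f_{j-1}),$$

where the sum is over layer $j$. For a function $v$ on $\mathbb T^D$, put

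$$[v]_j=\Big(X_j^{-1}\sum_I\sup_I|v|^p\Big)^{1/p},$$

where $I$ runs over the dyadic cubes of side $2^{-j}$. The usual change is made for $p=\infty$.

*Lemma 3:* For every $\bar s$ there is $\rho_0(\bar s,D)$ with the following property. If $\rho\ge\rho_0$ and $D/p<s\le\bar s$, then

$$[f-\bar f_{j-1}]_j\le C2^{-js}\qquad(f\in\mathcal B,\ 0\le j\le J+1). \tag{18}$$

When $D\le2$ and $\bar s=3$, this also holds for $\rho=1.465$.

The proof is in the Appendix. We call such a $\rho$ *admissible* for $\bar s$.

### B. Selection Inside the Loop

A unit that is omitted changes all later residuals. The next lemma shows that this feedback does no harm. It holds for any selection rule. Put

$$e_j=f-\hat f_j,\qquad z_j=\bar f_j-\hat f_j,\qquad a_\nu=\max_{F_\nu}|f-\bar f_{j-1}|.$$

*Lemma 4:* Suppose that $|\lambda_\nu(\xi)|\le L/\sqrt{m_\nu}$ at every node. Then, with the sum taken over layer $j$,

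$$\|z_j\|\le\|z_{j-1}\|+2L|\Lambda_j|^{1/2}+\Big(\frac32\sum_{\nu\notin\Lambda_j}m_\nu\min\{a_\nu,|\lambda_\nu(e_{j-1})|\}^2\Big)^{1/2}. \tag{19}$$

*Proof:* Since $\lambda_\nu(e_{j-1})=\beta_\nu+\lambda_\nu(z_{j-1})$, we have

$$z_j=z_{j-1}-\sum_{\nu\in\Lambda_j}\big(\lambda_\nu(z_{j-1})+\lambda_\nu(\xi)\big)g_\nu+\sum_{\nu\notin\Lambda_j}\beta_\nu g_\nu .$$

At each omitted node with $|\beta_\nu|>|\lambda_\nu(e_{j-1})|$, substitute $\beta_\nu=\lambda_\nu(e_{j-1})-\lambda_\nu(z_{j-1})$. Let $S$ consist of these nodes together with $\Lambda_j$. Then

$$z_j=(I-Q_S)z_{j-1}-\sum_{\nu\in\Lambda_j}\lambda_\nu(\xi)g_\nu+\sum_{\nu\notin\Lambda_j}c_\nu g_\nu,\qquad |c_\nu|=\min\{|\beta_\nu|,|\lambda_\nu(e_{j-1})|\}.$$

Apply (5), (6), and $|\beta_\nu|\le a_\nu$. ■

### C. The Two Tests

We compare two rules.

- The *magnitude rule* has a parameter $M_0\in[1,n]$. It fills every layer with $X_j\le M_0$. In the other layers it applies (4) with $\tau_\nu=\sqrt{2/\pi}+3L|F_\nu|^{-1/2}$.
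- The *signed rule* inserts a unit exactly when $|w_\nu|>L^2/\sqrt{m_\nu}$. This test is not sign-blind.

*Theorem 2:* Let $\rho$ be admissible for $\bar s$. For all $1\le p\le\infty$ and $D/p<s\le\bar s$, the HRBF network satisfies

$$\mathcal R\lesssim\frac{M_0}n+\psi(M_0)\qquad\text{with the magnitude rule}, \tag{20}$$

$$\mathcal R\lesssim n^{-2\alpha/(2\alpha+1)}\qquad\text{with the signed rule}. \tag{21}$$

*Proof:* Fix $f\in\mathcal B$. Outside an event of probability at most $n^{-5}$, we have $\|\xi\|^2\le2n$ and, at every node,

$$|\lambda_\nu(\xi)|\le\frac L{\sqrt{m_\nu}},\qquad \Big|\sum_{F_\nu}|\xi_i|-\sqrt{2/\pi}\,|F_\nu|\Big|\le L|F_\nu|^{1/2}. \tag{22}$$

By (6), $\|\hat f\|\le2\|y\|$ always. Events of this probability therefore contribute $O(1/n)$ to the risk and can be ignored.

Let $t_j=N_j^{-1/4}$ for the magnitude rule and $t_j=N_j^{-1/2}$ for the signed rule. We claim that, in every tested layer,

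$$|\lambda_\nu(e_{j-1})|\lesssim t_j\quad(\nu\notin\Lambda_j),\qquad |\Lambda_j|\le\#\{\nu:a_\nu\ge L^{-C}t_j\}+CL^{-4}\|z_{j-1}\|^2 . \tag{23}$$

*Step 1: The signed rule.* Here $w_\nu=\lambda_\nu(e_{j-1})+\lambda_\nu(\xi)$, so the first claim follows from (22). At an inserted node, either $|\beta_\nu|$ or $|\lambda_\nu(z_{j-1})|$ exceeds $L^2/(4\sqrt{m_\nu})$. By (5), the second alternative occurs at no more than $24L^{-4}\|z_{j-1}\|^2$ nodes. This proves (23).

*Step 2: The magnitude rule.* Let $h(t)=\mathbb E|\xi_1+t|-\mathbb E|\xi_1|$. This function is even and convex, and it is comparable to $\min\{t^2,|t|\}$. Put $H(v)=\sum_{F_\nu}h(v_i)$.

The variable $|\xi_i+t|-|\xi_i|$ is bounded by $|t|$, and it differs from $|t|$ by at most $2|\xi_i|$. After centering, it is therefore sub-Gaussian with variance parameter $Ch(t)$. For fixed $v$, the sum $\sum_{F_\nu}(|\xi_i+v_i|-|\xi_i|)$ thus deviates from $H(v)$ by more than $C\sqrt{xH(v)}$ with probability at most $2e^{-x}$.

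Apply this with $x=CdL$ on a $1/n$-net of the ball of radius $n$ in $V_\nu$. The net has at most $(3n^2)^d$ points, and passing to it changes both quantities by at most one. Outside a further event of probability $n^{-5}$, we obtain

$$\Big|\sum_{F_\nu}\big(|\xi_i+v_i|-|\xi_i|\big)-H(v)\Big|\le\frac12H(v)+CdL$$

for all nodes and all $v$ in this ball. We may take $v=e_{j-1}$, because $\|e_{j-1}\|\le\|y\|+\|\xi\|\le n$. By oversampling, $CdL\le|F_\nu|^{1/2}/2$. Together with (22), this has two consequences.

- If $\nu$ is omitted, then $H(e_{j-1})\le9L|F_\nu|^{1/2}$. By Jensen's inequality, the mean of $|e_{j-1}|$ over $F_\nu$ is $\lesssim N_j^{-1/4}$. The same bound follows for $|\lambda_\nu(e_{j-1})|$.
- If $\nu$ is inserted, then $H(e_{j-1})\ge|F_\nu|^{1/2}$, so $\|e_{j-1}\|_{F_\nu}^2\ge c\sqrt{N_j}$. Hence either $a_\nu\gtrsim N_j^{-1/4}$ or $\|z_{j-1}\|_{F_\nu}^2\ge c\sqrt{N_j}/4$. The second alternative occurs at $\lesssim\|z_{j-1}\|^2/\sqrt{N_j}$ nodes. For large $A$, this count is at most $L^{-4}\|z_{j-1}\|^2$.

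This proves (23) for the magnitude rule.

*Step 3: Summation.* Insert (23) into (19) and use $N_jt_j^2\ge1$. In a tested layer,

$$\|z_j\|\le(1+C/L)\|z_{j-1}\|+CL^C\sqrt{n\Delta_j},\qquad \Delta_j=X_j^{-1}\sum_\nu\min\{a_\nu,t_j\}^2 .$$

In a filled layer, $\|z_j\|\le\|z_{j-1}\|+2L\sqrt{X_j}$. There are at most $CL$ layers, so the factors $1+C/L$ have a bounded product. Hence

$$\|z_J\|^2/n\lesssim M_0/n+\max_{j\text{ tested}}\Delta_j,$$

where the term $M_0/n$ is absent for the signed rule.

By (18) and locality, $X_j^{-1}\sum_\nu a_\nu^{\bar p}\lesssim X_j^{-\alpha\bar p}$. For $p>2$ this uses Hölder's inequality. It follows that

$$\Delta_j\lesssim\min\big\{t_j^2,\ t_j^{2-\bar p}X_j^{-\alpha\bar p},\ X_j^{-2(\alpha-\delta)}\big\}.$$

For the magnitude rule, the right side is $\varphi(X_j)\le\psi(M_0)$. For the signed rule, the first entry increases with $X_j$ and the second decreases. They are equal at $X_j=n^{1/(2\alpha+1)}$, so $\Delta_j\lesssim n^{-2\alpha/(2\alpha+1)}$.

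Finally, $X_J\gtrsim n$, so (18) gives $\|f-\bar f_J\|^2/n\lesssim n^{-2(\alpha-\delta)}=\varphi(n)$. This is at most $\psi(M_0)$. It is also at most $n^{-2\alpha/(2\alpha+1)}$, because either $\delta=0$ or $\alpha-\delta>1/2$. ■

### D. The Sharp Exponents

Theorems 1 and 2 match for every value of $M$. Up to logarithms, no growing network is better on any of these balls than the magnitude rule with $M_0=M$.

*Corollary 1:* Let $s>D/p$, and let $\rho$ be admissible for some $\bar s\ge s$.

1) Up to logarithmic factors, the least risk of a growing network is $n^{-2\alpha_*/(2\alpha_*+1)}$, with $\alpha_*$ given by (1). The magnitude rule attains it with $M_0=n^{1/(2\alpha_*+1)}$.

2) If $M\le n^{1/(4\alpha+1)}$, then $\mathcal R\gtrsim n^{-2\alpha/(4\alpha+1)}$. This applies in particular to tests that reject pure noise, that is, when $M\lesssim1$. The magnitude rule attains this bound with $M_0=1$.

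3) No sequence of growing networks attains the exponent in 1) on two balls with different values of $\alpha_*$.

4) If the HRBF network uses (4) with one tolerance $\tau$, independent of $\nu$ and $n$, then $\mathcal R\gtrsim1$. Its risk does not decay like any power of $n$.

*Proof:* The function $X/n$ meets the second entry of (7) where $X/n=X^{-2\alpha/(1+\delta)}$. It meets the third where $X/n=X^{-2(\alpha-\delta)}$. The earlier crossing is at $X=n^{1/(2\alpha_*+1)}$, which exceeds $X_*$ by a power of $n$. This proves 1). It also shows that the optimal exponent forces $M=n^{1/(2\alpha_*+1)+o(1)}$, which proves 3). Statement 2) follows because $\psi$ is constant on $[1,X_*]$.

For 4), suppose first that $\tau\le\sqrt{2/\pi}$. The central limit theorem gives $\pi_\nu\ge1/3$ at every node. Then $M\gtrsim n$, and Theorem 1 applies. If $\tau>\sqrt{2/\pi}$, take a constant surface $f\equiv b\neq0$ in $\mathcal B$ with $\mathbb E|\xi_1+b|<\tau$. By Gaussian concentration and oversampling, no unit is inserted, with probability tending to one. So $\mathcal R\ge b^2/2$. ■

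## V. Discussion

### A. Comparison With Wavelet Shrinkage

Table I lists the exponent $\gamma$ in $\mathcal R\approx n^{-\gamma}$. The linear and minimax exponents are the classical ones [5].

**TABLE I. Denoising Exponents**

| Method | $\gamma$ | $D=2,\ p=1,\ s=5/2$ |
|---|---|---|
| Sign-blind growth that rejects pure noise | $2\alpha/(4\alpha+1)$ | $5/12$ |
| Best linear filter | $2(\alpha-\delta)/(2(\alpha-\delta)+1)$ | $3/5$ |
| Best sign-blind growth | $2\alpha_*/(2\alpha_*+1)$ | $5/8$ |
| Minimax rate; HRBF with the signed rule | $2\alpha/(2\alpha+1)$ | $5/7$ |

Surfaces with localized detail, which motivate multiscale networks, correspond to $p<2$. In that case $\alpha_*<\alpha$ always, even if the thresholds are tuned to the ball. There are two regimes.

- If $D/p<s<D/p+D/2$, well-tuned growth is polynomially better than every linear filter and polynomially worse than wavelet shrinkage.
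- If $s\ge D/p+D/2$, then $\alpha_*=\alpha-\delta$. The local tests bring no gain in the exponent over a linear filter.

For surfaces ($D=2$) with $p=1$, the transition is at $s=3$. The ratio $\rho=1.465$ is admissible up to this value.

The loss comes from the test alone. By (21), the same units and weights reach the minimax exponent when the test is applied to $w_\nu$. This quantity is computed from the same points as $E_\nu$, and its threshold depends only on the noise level and the sampling.

### B. Scope of the Results

Our HRBF differs from that of [1] in three ways.

- The domain is periodic.
- The receptive field has radius $\log n$ grid steps instead of two, and the unit is cut off at the same radius. Theorem 1 also covers a radius of two steps if the unit is cut off there. It does not cover truncated weights combined with untruncated units, for which (2) has not been established.
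- Every layer up to $J$ is examined.

Rules that couple the tests lie outside Definition 1. Examples are stopping at the first empty layer, testing only the children of inserted nodes, and pruning afterwards. The bounds are asymptotic and worst-case, so they do not conflict with the comparison made in [1] on particular range data.

## VI. Conclusion

For the networks of Definition 1, growth driven by the size of the local residual has its own minimax exponent, given by (1). Neither the choice of a sign-blind norm nor the choice of thresholds improves on it, and an HRBF network attains it. When $p<2$ it falls short of wavelet shrinkage. Testing the weight of each unit closes the gap, up to logarithms, and requires only an upper bound on the smoothness.

## Appendix: Convergence of the Noiseless Network

We prove Lemma 3. The use of a norm that changes with the layer follows the multiscale analysis of Wendland [17]. The treatment of the saturation error follows Maz'ya and Schmidt [18]. Related results on multilevel quasi-interpolation are in [19], [20].

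Let $Q_jv=\sum_\nu\lambda_\nu(v)g_\nu$, summed over layer $j$. In this sum we may replace $g_\nu$ by the uncut periodized Gaussian, leaving $\lambda_\nu$ unchanged. Indeed, this changes $Q_j$ by $O(e^{-cL^2})$ in the uniform norm, while all the layers together amplify an error by at most $(5/2)^{J+1}\le n^C$.

Choose an integer $\ell$ with $2\ell>D+1$ and weights $\theta_0=1,\theta_1,\dots,\theta_\ell>0$. Put

$$|v|_j=\sum_{k=0}^{\ell}\theta_k4^{-jk}\|\Delta^kv\|_{L^p(\mathbb T^D)} .$$

The kernel of $(I-\Delta)^{-\ell}$ and its gradient are bounded and decay exponentially. By rescaling this kernel, and by the decay of the Gaussians, we obtain

$$[v]_j+2^{-j}[\nabla v]_j\le C|v|_j,\qquad |Q_jv|_j\le C[v]_j . \tag{24}$$

*1) Removing the sampling.* Let $Q_j^\circ$ be defined like $Q_j$, with $\lambda_\nu$ replaced by the Lebesgue mean $\lambda_\nu^\circ$ against the uncut Gaussian. Split the torus into dyadic cubes of side $2^{-j-l}$, where $l=l(n)\to\infty$ and $n2^{-(J+l)D}\ge L^2$. Oversampling permits this choice. Equidistribution on these cubes gives

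$$|\lambda_\nu(v)-\lambda^\circ_\nu(v)|\le o(1)\sum_Ie^{-2^j\operatorname{dist}(I,x_\nu)}\sup_I\big(|v|+2^{-j}|\nabla v|\big),$$

where $I$ runs over the cubes of side $2^{-j}$. By Young's inequality and (24), $|(Q_j-Q_j^\circ)v|_j\le o(1)|v|_j$, uniformly for $j\le J$.

*2) Removing the grid.* In units of the grid step, Poisson summation shows that the kernel of $Q_j^\circ$ is

$$\sum_{k\in\mathbb Z^D}g(x-k)g(x'-k)=G(x-x')\sum_{z\in\mathbb Z^D}e^{-\pi^2\rho^2|z|^2/2}e^{i\pi z\cdot(x+x')},$$

where $G$ is the density of $N(0,\rho^2I)$. The term $z=0$ gives the heat operator $K_j=\exp(\rho^24^{-j}\Delta/2)$.

Let $Y,Y'$ be independent standard Gaussian vectors in $\mathbb R^D$. Shifting the contour in the Fourier integral gives

$$\Delta^k\big(G(x)e^{i\pi z\cdot x}\big)=G(x)e^{i\pi z\cdot x}\,\mathbb E(-\zeta\cdot\zeta)^k,\qquad \zeta=\pi z+Y/\rho+ix/\rho^2 .$$

Integrating the modulus in $x$, we obtain $4^{-jk}\|\Delta^k(Q_j^\circ-K_j)v\|_{L^p}\le\eta_k\|v\|_{L^p}$, where

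$$\eta_k=\sum_{z\ne0}e^{-\pi^2\rho^2|z|^2/2}\ \mathbb E\big(|\pi z+Y/\rho|^2+|Y'|^2/\rho^2\big)^k .$$

*3) Contraction.* The operator $K_j$ commutes with $\Delta$, and

$$\|(I-K_j)v\|_{L^p}\le\min\big\{\tfrac12\rho^24^{-j}\|\Delta v\|_{L^p},\ 2\|v\|_{L^p}\big\}.$$

Use the first bound for the terms $k<\ell$ of the norm and the second for $k=\ell$. We obtain

$$|(I-Q_j)v|_j\le(q+o(1))\,|v|_{j-1}, \tag{25}$$

provided that

$$\frac{\rho^2\theta_{k-1}}{2\cdot4^k}\le q\theta_k\quad(1\le k<\ell),\qquad \frac{\rho^2\theta_{\ell-1}/2+2\theta_\ell}{4^\ell}\le q\theta_\ell,\qquad \sum_{k=0}^\ell\theta_k\eta_k\le q. \tag{26}$$

Given $q<2^{-\bar s}$, choose $\ell$ so that also $4^{1-\ell}\le q$, and put $\theta_k=(\rho^2/q)^k$. The first two conditions in (26) then hold. The third holds for large $\rho$, since each $\eta_k$ is exponentially small in $\rho^2$.

Now let $D\le2$ and $\rho=1.465$. It suffices to treat $D=2$, where the $\eta_k$ are larger. We have $e^{-\pi^2\rho^2/2}<2.52\cdot10^{-5}$. For each of the four vectors with $|z|=1$, the noncentral chi-square moments of orders $1,2,3$ in $\eta_k$ are below $12$, $160$ and $2400$. The remaining vectors contribute less than $10^{-4}$ to each $\eta_k$ with $k\le3$. Hence

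$$(\eta_0,\eta_1,\eta_2,\eta_3)\le(0.0003,\ 0.002,\ 0.02,\ 0.25).$$

So (26) holds with $\ell=3$, $\theta=(1,\,2.3,\,1.3,\,0.25)$, and $q=0.12<2^{-3}$.

*4) Conclusion.* Let $f=\sum_{i\ge0}f^{(i)}$ be a Littlewood–Paley decomposition [14]. Bernstein's inequality and (24) give $|f^{(i)}|_i+[f^{(i)}]_i\le C2^{-is}$. For $i\ge j$ we have $[v]_j\le2^{(i-j)D/p}[v]_i$. Since $s>D/p$, the tail $f^{\ge j}=\sum_{i\ge j}f^{(i)}$ satisfies $[f^{\ge j}]_j\le C2^{-js}$.

The functions $v_j=\sum_{i\le j}f^{(i)}-\bar f_j$ satisfy $v_{-1}=0$ and

$$v_j=(I-Q_j)v_{j-1}+f^{(j)}-Q_jf^{\ge j}.$$

By (24) and (25), $|v_j|_j\le(q+o(1))|v_{j-1}|_{j-1}+C2^{-js}$. Since $q<2^{-s}$, it follows that $|v_j|_j\le C2^{-js}$. Finally, $f-\bar f_{j-1}=v_{j-1}+f^{\ge j}$, and (24) gives (18). ■
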